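# GAUSSIAN BACK SUBSTITUTION CAN BE ARBITRARILY SLOWER THAN THE UNCORRECTED ALTERNATING DIRECTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direct extension of the alternating direction method of multipliers (ADM) to $m\ge3$ blocks may diverge, and He, Tao, and Yuan repaired it by a Gaussian back substitution. We ask how much speed the repair can cost on a problem that does not need it. Given any positive sequence $\varepsilon_k\to0$, we construct a smooth convex three-block problem with five constraints. On it, the direct extension converges from every starting point, and for each penalty $\beta\in(0,1]$ it converges linearly from almost every one. The corrected method, for each choice of its parameters, converges more slowly than $\varepsilon_k$ from an open set of starting points. The same lower bound holds for every splitting method with fixed linear coefficients that converges on all convex problems and whose fixed points encode the solutions. In contrast, suppose that the direct extension has a linear rate that is *uniform* in the starting point, with time constant $N$. Then back substitution with a fixed step in $(0,1)$ has time constant $O(N^4)$, and $O(N^2)$ if the saddle point is unique. The last exponent is sharp.

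**Key words.** alternating direction method, Gaussian back substitution, convex programming, lower bound, linear convergence

**AMS subject classifications.** 90C25, 65K05, 37D10

## 1. Introduction

The ADM [6, 7] was designed for the case $m=2$ of the separable convex problem

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i\Big\}.\tag{1.1}$$

We take $m\ge3$. The $\theta_i$ are real-valued convex functions, the $\mathcal X_i$ are closed convex sets, the $A_i$ have full column rank, and the Lagrangian has a saddle point. From $v=(x_2,\dots,x_m,\lambda)$, one Gauss–Seidel sweep with penalty $\beta>0$ computes

$$\begin{aligned}\tilde x_i&=\arg\min_{\xi\in\mathcal X_i}\Big\{\theta_i(\xi)+\frac\beta2\Big\|\sum_{j<i}A_j\tilde x_j+A_i\xi+\sum_{j>i}A_jx_j-b-\frac\lambda\beta\Big\|^2\Big\},\quad i=1,\dots,m,\\ \tilde\lambda&=\lambda-\beta\Big(\sum_jA_j\tilde x_j-b\Big).\end{aligned}\tag{1.2}$$

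The direct extension of ADM, called ASALM in [8], is $v^{k+1}=\tilde v^k$. It can fail to converge [2, 18]. The ADM with Gaussian back substitution (ADM-G) of He, Tao, and Yuan [8] is

$$v^{k+1}=v^k-\alpha M^{-T}H(v^k-\tilde v^k),\qquad x_1^{k+1}=\tilde x_1^k.\tag{1.3}$$

Here $M$ has the blocks $\beta A_i^TA_j$ for $2\le j\le i\le m$, the last diagonal block $I/\beta$, and zeros elsewhere. The matrix $H$ is its block diagonal part. ADM-G always converges for $\alpha\in(0,1)$.

On numerical evidence, it is suggested in [8, section 5.1] that ADM-G can stand in for ASALM on any problem where ASALM is efficient. This would be a natural strengthening of the convergence theorem of [8], and later work does not decide it. Worst-case rates for substitution methods are given in [9], and other convergent corrections are constructed in [10]. Experiments in which ASALM beats several convergent variants are reported in [14]. Xiao, Xiao, and Sun [17] prove that coordinate descent with back substitution can lose a factor quadratic in the number of blocks against random selection, and they observe a similar loss for ADM numerically. Lower bounds for two-block splitting are known as well [3, 4], including arbitrarily slow convergence in Hilbert space. None of these bounds concerns problems on which ASALM is proved to be fast.

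In this paper, we show that the answer depends on what "efficient" means. If it means linear convergence from almost every starting point, then **no rate at all passes from ASALM to ADM-G** (Theorem 3.1). No other fixed linear correction with a general convergence guarantee can help, because the same example defeats all of them. If it means a linear rate with uniform constants, then the suggestion is correct up to a polynomial loss. For a unique saddle point, the worst loss is exactly quadratic (Theorems 6.1 and 6.2).

The example uses the very instability that back substitution removes. An oscillation grows, drives the iterates along a flat valley into the solution set, and then dies out. We borrow this idea from the "catapult" behavior of gradient descent with large steps [13].

Section 2 collects the variational facts we need, and section 3 presents the example. Section 4 analyzes ASALM on it, and section 5 proves the lower bound. Section 6 treats uniform rates, and section 7 concludes.

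## 2. Variational characterization of the sweep

Put $G=MH^{-1}M^T$, $d=v-\tilde v$, and $F(v)=Md$. Define

$$\hat\lambda=\lambda-\beta\Big(A_1\tilde x_1+\sum_{j\ge2}A_jx_j-b\Big),\qquad\hat v=(\tilde x_2,\dots,\tilde x_m,\hat\lambda),$$

$$\|d\|_Q^2=\beta\Big\|\sum_{j\ge2}A_j(x_j-\tilde x_j)+\frac1\beta(\lambda-\tilde\lambda)\Big\|^2=\frac1\beta\|\lambda-\hat\lambda\|^2.$$

Let $\mathcal V^*$ be the closed convex set of $v$-components of saddle points. It is the fixed point set of the sweep, and $\hat v=v$ on it.

The blocks of $H^{-1/2}MH^{-1/2}$ have norm at most one. Moreover, $M+M^T\succeq H$ and $\|d\|_Q^2\le m\|d\|_H^2$. Hence

$$\begin{gathered}\langle Mu,u\rangle\ge\tfrac12\|u\|_H^2,\qquad|\langle Mu,u'\rangle|\le m\|u\|_H\|u'\|_H,\\ \tfrac12\|u\|_H\le\|u\|_G\le m\|u\|_H,\qquad\|v-\hat v\|_H\le m\|d\|_H.\end{gathered}\tag{2.1}$$

The next lemma is the computation of [8, section 4], with the monotonicity term retained.

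**Lemma 2.1.** *For all $u$ and $v$,*

$$\langle F(u)-F(v),\hat u-\hat v\rangle\ge0.\tag{2.2}$$

*If $v^+$ is obtained from $v$ by (1.3) and $v^*\in\mathcal V^*$, then*

$$\|v^+-v^*\|_G^2=\|v-v^*\|_G^2-2\alpha\langle F(v),\hat v-v^*\rangle-\alpha(1-\alpha)\|d\|_H^2-\alpha\|d\|_Q^2.\tag{2.3}$$

*Proof.* By (1.2), the vectors $g_1=A_1^T\hat\lambda$ and $g_i=A_i^T\hat\lambda+F_i(v)$, $i\ge2$, are subgradients at $\tilde x_i$ of $\theta_i$ plus the indicator of $\mathcal X_i$. The last block of $F(v)$ is $\sum_iA_i\tilde x_i-b$. Therefore the left side of (2.2) equals

$$\sum_i\langle g_i(u)-g_i(v),\tilde x_i(u)-\tilde x_i(v)\rangle\ge0.$$

For (2.3), expand the square with $v^+=v-\alpha G^{-1}F(v)$. Then use $\|G^{-1}F(v)\|_G=\|d\|_H$ and $2\langle F(v),v-\hat v\rangle=\|d\|_H^2+\|d\|_Q^2$. ∎

We also consider the dynamic step size of [8, Remark 4],

$$\alpha(d)=\gamma\,\frac{\|d\|_H^2+\|d\|_Q^2}{2\|d\|_H^2}\in\Big[\frac\gamma2,\frac{\gamma(m+1)}2\Big],\qquad\gamma\in(0,2).\tag{2.4}$$

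By (2.3), it decreases $\|v-v^*\|_G^2$ by at least $\frac14\gamma(2-\gamma)\|d\|_H^2$.

## 3. The example and the main result

We identify $\mathbb C$ with $\mathbb R^2$. Let $x_1=(z,w,t)\in\mathbb C\times\mathbb C\times\mathbb R$, $x_2\in\mathbb C$, and $x_3=(x_3',x_3'')\in\mathbb C\times\mathbb R$. For a differentiable convex function $\theta$, consider

$$\mathrm P(\theta):\qquad\min\ \theta(z,w,t)\quad\text{subject to}\quad\begin{cases}z+x_2+x_3'=0,\\ w-3x_2-3\mathrm i\,x_3'=0,\\ t+x_3''=0.\end{cases}$$

This is (1.1) with $A_1=I_5$, $\theta_2=\theta_3=0$, and no set constraints. The matrix $(A_2,A_3)$ is invertible. Thus the saddle points are the feasible points with $x_1\in\arg\min\theta$ and $\lambda=0$.

Fix $s_*=1/100$. Call $f:(-\infty,s_*)\to[0,\infty)$ a *profile* if it is $C^\infty$ and nondecreasing, vanishes exactly on $(-\infty,0]$, and tends to infinity at $s_*$. Define

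$$\theta_f(z,w,t)=\min_{s>0}\Big\{\frac{|z|^2}{2s}+\int_0^{s_*-s}f(x)\,dx+\frac12(s-t)^2\Big\}.\tag{3.1}$$

The expression in braces is jointly convex. Its $s$-derivative increases from $-\infty$ to $+\infty$ with slope at least one. So the minimizer $s=s(z,t)$ is smooth, and $\theta_f$ is finite, convex, and $C^\infty$. Differentiation gives

$$\nabla\theta_f=(y,0,-e),\qquad z=sy,\qquad s=t+e,\qquad e=\tfrac12|y|^2+f(s_*-s).\tag{3.2}$$

The minimum value is zero, and $\arg\min\theta_f=\{z=0,\ t\ge s_*\}$.

Next we specify the methods covered by the lower bound, in the spirit of [12, 15]. A *stationary splitting method* has a state $\xi\in\mathbb R^n$. In each iteration it finds points $p_1,\dots,p_J\in\mathbb R^5$ successively from

$$p_j+C_j\nabla\theta(p_j)=\text{a linear function of }\xi,\nabla\theta(p_1),\dots,\nabla\theta(p_{j-1}).\tag{3.3}$$

Each $C_j$ is symmetric positive semidefinite, so $p_j$ is uniquely and continuously determined. The choice $C_j=I/\beta$ is a proximal step, and $C_j=0$ is a gradient evaluation. The new state $\xi^+$ and the output $p_0$, which estimates $x_1$, are linear functions of $\xi$ and the $J$ gradients. The coefficients may depend on the $A_i$ in any way, but not on $\theta$ or on the iteration number.

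Let $q=|z|^2/(2s_*)$. Let $h(t)$ be the Huber function, equal to $t^2/2$ for $|t|\le1$ and to $|t|-\frac12$ otherwise. We call the method *safe* if it passes two tests.

- **(S1)** On $\mathrm P(q)$, the state converges from every starting point. At each fixed point, $p_0=\dots=p_J\in\arg\min q$, and every minimizer of $q$ arises in this way.
- **(S2)** On $\mathrm P(q+h)$, the distance from the output to $\arg\min(q+h)$ tends to zero from every starting point.

Both tests are passed by any stationary method that converges on all convex problems and whose fixed points encode the solutions as in (S1). Examples are the corrections in [10] and the proximal Jacobian ADM [5], under their convergence conditions.

**Theorem 3.1.** *For every positive sequence $\varepsilon_k\to0$, there is a profile $f$ such that the following hold on $\mathrm P(\theta_f)$.*

*(a) For every $\beta>0$, ASALM converges to a saddle point from every starting point. For every $\beta\in(0,1]$, it converges R-linearly from all starting points outside a Lebesgue null set.*

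*(b) Every safe stationary splitting method has a nonempty open set of starting points from which*

$$\operatorname{dist}(p_0^k,\arg\min\theta_f)/\varepsilon_k\to\infty.$$

*(c) The conclusion of (b) holds for ADM-G, with $p_0^k=\tilde x_1^k$, for every $\beta>0$ and every $\alpha\in(0,1]$. It also holds for the dynamic step (2.4).*

*Remark 1.* The set $\{z=0,\ 0<t<s_*\}$ is a valley with slope about $f(s_*-t)$ and transverse curvature $1/s$. A safe method stays near its floor and moves at a speed proportional to the slope. ASALM is transversally unstable for $\beta s<\sigma_c\approx0.017$, and the term $\frac12|y|^2$ in (3.2) turns the oscillation into progress in $t$. For $\beta\le1$, the instability ends only beyond $s_*$.

*Remark 2.* The constants of the linear rate in (a) depend on the starting point. Theorem 6.1 shows that this is unavoidable.

## 4. Convergence of ASALM on the example

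We prove Theorem 3.1(a) for an arbitrary profile, in three steps:

1. Reduce the iteration to a scalar recurrence.
2. Show that the oscillation always decays geometrically.
3. Show that almost every trajectory crosses $t=s_*$.

### 4.1. Reduction to a scalar recurrence

Let $\Pi_i$ be the orthogonal projector onto $(\operatorname{range}A_i)^\perp$. Since $\theta_2=\theta_3=0$, the sweep gives

$$\nabla\theta_f(x_1^{k+1})=\lambda^k-\beta(x_1^{k+1}+A_2x_2^k+A_3x_3^k),\qquad\lambda^{k+1}=\Pi_3\Pi_2\nabla\theta_f(x_1^{k+1}).\tag{4.1}$$

On $\mathbb C^2$, $\Pi_2$ and $\Pi_3$ project onto the complex lines through $(3,1)$ and $(3,\mathrm i)$, respectively. Also, $\Pi_3$ annihilates the last coordinate. Attach the index $k$ to the quantities (3.2) at $x_1^k$. Then, for $k\ge1$,

$$\lambda^k=g\,y_k\,(1,\mathrm i/3,0),\qquad g=0.81-0.09\,\mathrm i.$$

Eliminating $x_2^k$ and $x_3^k$ from (4.1) by the multiplier update, we obtain

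$$\beta x_1^{k+1}+\nabla\theta_f(x_1^{k+1})=\beta x_1^k+2\lambda^k-\lambda^{k-1},\qquad k\ge1.\tag{4.2}$$

For $k\ge2$, this reads

$$\begin{aligned}(1+\beta s_{k+1})y_{k+1}&=(\beta s_k+2g)y_k-gy_{k-1},\\ w_{k+1}&=w_k+\mathrm ig(2y_k-y_{k-1})/(3\beta),\\ t_{k+1}&=t_k+e_{k+1}/\beta.\end{aligned}\tag{4.3}$$

**Lemma 4.1.** *For $\sigma>0$, the polynomial $\psi_\sigma(\mu)=(1+\sigma)\mu^2-(\sigma+2g)\mu+g$ has a root in the open unit disk. There is $\sigma_c>1/100$ such that the other root has modulus greater than, equal to, or less than one according as $\sigma<\sigma_c$, $\sigma=\sigma_c$, or $\sigma>\sigma_c$.*

*Proof.* The product of the roots has modulus $|g|/(1+\sigma)<1$. By the Schur–Cohn test, the larger root is outside, on, or inside the unit circle according as

$$\big((1+\sigma)^2-|g|^2\big)^2-\big|(1+\sigma)(\sigma+2g)-g(\sigma+2\bar g)\big|^2$$

is negative, zero, or positive. This expression equals exactly

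$$0.38\,\sigma^3+0.8042\,\sigma^2+0.255208\,\sigma-0.00466892.$$

It is increasing for $\sigma>0$ and negative at $\sigma=1/100$. ∎

### 4.2. Decay of the oscillation

**Lemma 4.2.** *On every trajectory, $\sum_ke_k<\infty$ and $t_k\to t_\infty\ge s_*$.*

*Proof.* By (4.3), $t_k$ is nondecreasing for $k\ge2$. Suppose that it is unbounded. Then, for large $k$, we have $\beta s_k\ge1$ and $e_k=|y_k|^2/2$. Put

$$Z_k=(\beta s_k+g)y_k-gy_{k-1}=(1+\beta s_{k+1})y_{k+1}-gy_k.$$

Then $Z_{k+1}=Z_k-(1-g)y_{k+1}$. We have $\operatorname{Re}(1-g)=0.19$, $|1-g|^2=0.0442$, and $|g(1-g)|<0.18$. Hence

$$|Z_{k+1}|^2\le|Z_k|^2-(0.76-0.0442)|y_{k+1}|^2+0.18\big(|y_k|^2+|y_{k+1}|^2\big).$$

So $|Z_k|^2+0.18|y_k|^2$ decreases by at least $0.35|y_{k+1}|^2$ at each step. This gives $\sum e_k<\infty$, which contradicts the unboundedness of $t_k$.

Therefore $t_k$ converges, and $\sum e_k<\infty$ by (4.3). It follows that $s_k\to t_\infty$ and $f(s_*-s_k)\to0$, which forces $t_\infty\ge s_*$. ∎

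**Lemma 4.3.** *On every trajectory, $y_k\to0$ R-linearly.*

*Proof.* Lemma 4.2 gives $y_k\to0$. Let $B(\sigma)$ be the companion matrix of $\psi_\sigma$. The matrix taking $(y_k,y_{k-1})$ to $(y_{k+1},y_k)$ is $B(\beta t_k)+O(e_k+e_{k+1})$. If $\beta t_\infty>\sigma_c$, its limit has spectral radius less than one, and the assertion follows.

Otherwise $\beta t_k\le\sigma_c$ for $k\ge2$, and we use a dichotomy argument of Levinson type (cf. [1]). Near $\beta t_\infty$ the eigenvalues of $B$ are distinct, so $B$ has a smooth eigenbasis. For large $k$, one eigenvalue of $B(\beta t_k)$ has modulus at least one, and the other has modulus at most some $\rho<1$. Let $a_k,b_k$ be the corresponding coordinates of $(y_k,y_{k-1})$. The basis changes by $O(e_{k+1})$ in one step. Thus

$$|a_{k+1}|\ge|a_k|-\eta_k\max\{|a_k|,|b_k|\},\qquad|b_{k+1}|\le\rho|b_k|+\eta_k\max\{|a_k|,|b_k|\},$$

where $\sum\eta_k<\infty$. Discard finitely many indices so that $2\eta_k<1-\rho$.

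If $|a_k|>|b_k|$ once, this inequality persists and $|a_{j+1}|\ge(1-\eta_j)|a_j|$ for all $j\ge k$. Then $|a_j|$ stays away from zero, contradicting $y_j\to0$. Hence $|a_k|\le|b_k|$ for all remaining $k$, and $|b_{k+1}|\le(\rho+\eta_k)|b_k|$. ∎

### 4.3. Linear convergence

We use the center-stable manifold theorem [16, Theorem III.7] in the following form. *If a smooth diffeomorphism has a fixed point at which its derivative has an eigenvalue of modulus greater than one, then the points whose forward orbits stay in a sufficiently small neighborhood of that fixed point lie in a $C^1$ submanifold of positive codimension.* As in [11], taking the countable union of preimages shows that the points converging to the fixed point form a null set.

*Proof of Theorem 3.1(a).* By Lemmas 4.2 and 4.3, the sequences $z_k$, $w_k$, and $\lambda^k$ converge R-linearly, and $t_k\to t_\infty\ge s_*$. The other variables are determined by

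$$A_2x_2^k+A_3x_3^k=(\lambda^{k-1}-\lambda^k)/\beta-x_1^k.$$

So the iterates converge to a saddle point. If $t_\infty>s_*$, then $e_k=|y_k|^2/2$ for large $k$, and the whole sequence converges R-linearly.

It remains to show that, for $\beta\le1$, the starting points with $t_\infty=s_*$ form a null set. Two maps are smooth diffeomorphisms. The first is $\beta I+\nabla\theta_f$, by convexity. The second is $(z,t)\mapsto(y,t)$: the equation $s-f(s_*-s)=t+|y|^2/2$ determines $s$ smoothly, and then $z=sy$.

Since $g\ne0$, it follows from (4.2) that

$$\Phi:(y_{k-1},z_k,t_k)\mapsto(y_k,z_{k+1},t_{k+1})$$

is a diffeomorphism of $\mathbb R^5$. At its fixed point $(0,0,s_*)$, the derivative has the roots of $\psi_{\beta s_*}$ among its eigenvalues. One of them lies outside the unit circle by Lemma 4.1. Hence $t_\infty=s_*$ only if $(y_1,z_2,t_2)$ belongs to a null set.

Finally, $\lambda^0$ and $\lambda^0-\beta(A_2x_2^0+A_3x_3^0)$ are linear coordinates for $v^0$. By (4.1) and (4.2), the map $v^0\mapsto(y_1,w_1,t_1,z_2,w_2,t_2)$ is therefore a diffeomorphism of $\mathbb R^{10}$. So the exceptional starting points form a null set. ∎

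## 5. The lower bound

We first show that a safe method drifts down the valley at a speed proportional to its slope. We then construct an open set on which this description remains valid forever.

### 5.1. The drift of a safe method

Put $r_j=\nabla\theta(p_j)-\nabla q(p_j)$. Since $I+C_j\nabla^2q$ is invertible, one iteration is equivalent to

$$\xi^+=T\xi+\sum_{i=1}^JU_ir_i,\qquad p_j=L_j\xi+\sum_{i=1}^JW_{ji}r_i\quad(0\le j\le J),\tag{5.1}$$

with matrices independent of $\theta$.

By (S1), the powers of $T$ converge. Thus $\mathbb R^n=\mathcal N\oplus\mathcal E$, where $T$ is the identity on $\mathcal N$ and contracts $\mathcal E$ by a factor $\rho<1$ in some norm. Let $D(\xi)$ be this norm of the $\mathcal E$-component of $\xi$.

For $\xi\in\mathcal N$, all the $L_j\xi$ equal one point $(0,w(\xi),\tau(\xi))$, and the linear function $\tau$ is nonzero. Extend $\tau$ by zero on $\mathcal E$, so that $\tau(T\xi)=\tau(\xi)$. Set

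$$\mathbf e=(0,0,1),\qquad b_0=-\sum_iU_i\mathbf e,\qquad\kappa=\tau(b_0),\qquad\delta(\xi)=s_*-\tau(\xi).$$

**Lemma 5.1.** *For a safe method, $\kappa>0$.*

*Proof.* Suppose that $\kappa\le0$. Take $\xi^0\in\mathcal N$ and run (5.1) with all $r_i=-\mathbf e$. Then $\tau(\xi^k)\le\tau(\xi^0)$, and $D(\xi^k)$ is bounded independently of $k$ and $\xi^0$. If $\tau(\xi^0)$ is sufficiently negative, every $p_j^k$ has $t\le-1$. In that region $h'=-1$, so this is a trajectory on $\mathrm P(q+h)$. All minimizers of $q+h$ have $t=0$, which contradicts (S2). ∎

**Lemma 5.2.** *On $\mathrm P(\theta_f)$, as $\delta\downarrow0$ and $D\to0$,*

$$r_j=-f(\delta)\mathbf e+o(D+f(\delta)),\qquad\xi^+=T\xi+f(\delta)b_0+o(D+f(\delta)).$$

*Proof.* The function $r=\nabla\theta_f-\nabla q$ depends only on $(z,t)$. By (3.2) and $f'(0)=0$, it vanishes together with its derivative at $(0,s_*)$.

Adding an element of $\mathcal N\cap\ker\tau$ to $\xi$ changes only the $w$-coordinates of the $p_j$. So their $(z,t)$-coordinates are continuous functions of $\delta$ and the $\mathcal E$-component. They equal $(0,s_*)$ when both vanish. By (5.1), they differ from $(0,s_*-\delta)$ by $O(D+\max_i\|r_i\|)$. Consequently,

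$$r_j=r(0,s_*-\delta)+o\big(D+\max_i\|r_i\|\big).$$

By (3.2), $r(0,s_*-\delta)=-e\,\mathbf e$, where $e=f(\delta-e)=(1+o(1))f(\delta)$. Taking the maximum over $j$ gives $\max_i\|r_i\|=O(D+f(\delta))$, and both assertions follow. ∎

In particular, with $\kappa_1=\kappa_2=\kappa$, we have

$$\begin{aligned}\delta^+&=\delta-\kappa'f(\delta)+o(D+f(\delta)),\qquad0<\kappa_1\le\kappa'\le\kappa_2,\\ D^+&\le\rho D+O(f(\delta))+o(D),\\ s_*-t(p_0)&=\delta+O(D+f(\delta)).\end{aligned}\tag{5.2}$$

The next proof uses only (5.2). We allow $\kappa'$ to vary so that it also covers the dynamic step.

### 5.2. An open set of slow trajectories

**Theorem 5.3.** *Under (5.2), there is a nonempty open set of starting points, each having a number $\pi_0>0$ such that*

$$s_*-t(p_0^k)\ \ge\ (1-o(1))\sup_{0<x\le\pi_0}\{x-2\kappa_2kf(x)\}\qquad(k\to\infty).\tag{5.3}$$

*Proof.* After multiplying $D$ by a small constant, we may assume that the term $O(f(\delta))$ in the second line of (5.2) is at most $\kappa_1f(\delta)/2$. Let

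$$\Omega=\{\xi:\ D<\delta,\ \delta+D<r_0\},\qquad\eta=\min\{\kappa_1/8,(1-\rho)/4\}.$$

Choose $r_0>0$ so small that both $o$-terms in (5.2) are at most $\eta(D+f(\delta))$ in absolute value on $\Omega$, and that $2\kappa_2f'\le(1-\rho)/2$ on $[0,r_0]$. The set $\Omega$ is open and nonempty.

Put $\pi=\delta-D$. On $\Omega$, we obtain

$$\delta^++D^+\le\delta+D-\tfrac14\kappa_1f(\delta),$$

$$\pi^+\ge\pi-2\kappa_2f(\delta)+\tfrac12(1-\rho)D\ge\pi-2\kappa_2f(\pi)\ge\tfrac12\pi.$$

Thus $\Omega$ is invariant. The first inequality also gives $\delta_k\to0$, and hence $D_k\to0$.

Since $f(\delta)=o(\delta)$, (5.2) yields $\delta_{k+1}/\delta_k\to1$ and $D_{k+1}/\delta_{k+1}\le\rho D_k/\delta_k+o(1)$. Therefore $D_k/\delta_k\to0$, and

$$s_*-t(p_0^k)=(1+o(1))\pi_k.$$

The map $x\mapsto x-2\kappa_2f(x)$ is nondecreasing on $(-\infty,r_0]$, and so is $f$. Induction now gives $\pi_k\ge x-2\kappa_2kf(x)$ for every $x\in(0,\pi_0]$. ∎

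*Proof of Theorem 3.1(b).* Choose $a_k$ strictly decreasing to zero with $a_k/\varepsilon_k\to\infty$. Let $\chi(x)=\exp(-1/x)$ for $x>0$ and $\chi(x)=0$ otherwise. All derivatives of $\chi$ are bounded, so

$$f(x)=\frac1{s_*-x}\sum_{j\ge1}2^{-j}a_j\,\chi(x-a_{j+1})$$

is a profile. It does not depend on the method. At $x=a_k$ only the terms with $j\ge k$ contribute, so $f(a_k)=O(2^{-k}a_k)$. Taking $x=a_k$ in (5.3), we get

$$\operatorname{dist}(p_0^k,\arg\min\theta_f)\ge(1-o(1))a_k.\qquad∎$$

### 5.3. Application to ADM-G

*Proof of Theorem 3.1(c).* ADM-G with constant step is a stationary splitting method with $\xi=v$, $J=1$, and $p_0=p_1=\tilde x_1$. Its fixed point set is $\mathcal V^*$. It suffices to show that it converges on every solvable $\mathrm P(\theta)$ for $\alpha\in(0,1]$.

By (2.3), the iterates are bounded, their $G$-distance to each point of $\mathcal V^*$ is nonincreasing, and both

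$$\|d\|_Q^2=\beta\|\tilde x_1+A_2x_2+A_3x_3\|^2\quad\text{and}\quad\langle F(v),\hat v-v^*\rangle=\langle\nabla\theta(\tilde x_1),\tilde x_1-x_1^*\rangle$$

tend to zero. At a cluster point, $\tilde x_1=-A_2x_2-A_3x_3$ therefore minimizes $\theta$, and $\lambda=\nabla\theta(\tilde x_1)=0$. This cluster point lies in $\mathcal V^*$, so it is the limit. Thus ADM-G is safe.

For the dynamic step, take $T$, $\tau$, and $\kappa$ from the method with $\alpha=1$, and let $D$ be the $G$-distance to $\mathcal N$. Lemma 5.2 gives the first and third lines of (5.2), with $\kappa'=\alpha(d)\kappa$.

On $\mathrm P(q)$, the residual $d$ is a linear function of $v$ with kernel $\mathcal N$. The decrease stated after (2.4) then shows that a dynamic step on $\mathrm P(q)$ contracts $D$ by a fixed factor $\rho<1$. Replacing $q$ by $\theta_f$ changes $d$ by $O(f(\delta))+o(D)$. The map $d\mapsto\alpha(d)d$ is Lipschitz, because it is homogeneous of degree one and smooth away from zero. This proves the second line of (5.2), and Theorem 5.3 applies. ∎

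The separation is also visible in objective values.

**Corollary 5.4.** *Let $f(x)=\chi(x)/(s_*-x)$. Then Theorem 3.1(a) holds, while each method in parts (b) and (c) has a nonempty open set of starting points from which*

$$\operatorname{dist}(p_0^k,\arg\min\theta_f)\ge\frac{1-o(1)}{\ln k},\qquad\theta_f(p_0^k)-\min\theta_f\ge k^{-1-o(1)}.$$

*Proof.* In (5.3), take $x=1/((1+\nu)\ln k)$ with an arbitrary $\nu>0$. This gives $s_*-t(p_0^k)\ge(1-o(1))/\ln k$.

Now put $t=t(p_0^k)$ and $\ell=(\ln k)^{-2}$ in (3.1). If $s\ge t+\ell$, the last term is at least $\ell^2/2$. Otherwise, the integral is at least $\ell f(s_*-t-2\ell)\ge k^{-1-o(1)}$. ∎

## 6. Uniform linear rates

We return to the general problem (1.1). Suppose that there are $C\ge1$, $N\ge1$, and $r\in(0,\infty]$ such that, whenever $\operatorname{dist}_H(v^0,\mathcal V^*)\le r$, ASALM has a limit $v^\infty\in\mathcal V^*$ and

$$\|v^k-v^\infty\|_H\le C\exp(-k/N)\operatorname{dist}_H(v^0,\mathcal V^*)\qquad\forall k\ge0.\tag{6.1}$$

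### 6.1. Transfer of the rate to ADM-G

**Theorem 6.1.** *Assume (6.1), and put $K=\lceil N\ln(4mC)\rceil$ and $\Lambda=80m^2CK$. Run ADM-G with the same $\beta$, with $\alpha\in(0,1)$, and with $\operatorname{dist}_G(v^0,\mathcal V^*)\le r/2$. Then*

$$\operatorname{dist}_G^2(v^{k+1},\mathcal V^*)\le\Big(1-\frac{\alpha(1-\alpha)}{m^2\Lambda^p}\Big)\operatorname{dist}_G^2(v^k,\mathcal V^*),$$

*where $p=2$ if the saddle point is unique and $p=4$ in general.*

*Proof.* Unmarked norms are $H$-norms. Let $u\notin\mathcal V^*$ be an iterate of ADM-G. By (2.1) and (2.3), $\operatorname{dist}_H(u,\mathcal V^*)\le r$. The affine map $v\mapsto M^T(v-u)$ is strongly monotone, so there is $v^*\in\mathcal V^*$ with

$$\langle M(v-v^*),u-v^*\rangle\le0\qquad\forall v\in\mathcal V^*.\tag{6.2}$$

Put

$$R=\|u-v^*\|,\qquad\omega=\|u-\tilde u\|,\qquad\Gamma=\langle F(u),\hat u-v^*\rangle\ge0.$$

From (2.1) and (6.2), $R\le2m\operatorname{dist}_H(u,\mathcal V^*)$.

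We compare $u$ with an auxiliary ASALM trajectory $\{u^j\}$, started at

$$u^0=v^*+\eta(u-v^*),\qquad\eta=1/(48m^2C^2K).$$

Since $\eta R\le r$, (6.1) applies and gives $\|u^j-u^\infty\|\le C\exp(-j/N)\eta R$. Hence, for all $i$ and $j$,

$$\|u^i-u^j\|\le2C\eta R,\qquad\|u^j-v^*\|\le3C\eta R,\qquad\|\hat u^j-v^*\|\le3mC\eta R.$$

By (2.2),

$$\begin{aligned}\langle F(u^j),\hat u-v^*\rangle&\le\Gamma+\langle F(u^j)-F(u),\hat u^j-v^*\rangle\\&\le\Gamma+6m^2C^2\eta^2R^2+3m^2C\eta R\omega.\end{aligned}$$

Sum over $0\le j<K$. The left side telescopes to $\langle M(u^0-u^K),\hat u-v^*\rangle$, which equals

$$\begin{aligned}&\eta\langle M(u-v^*),u-v^*\rangle-\langle M(u^\infty-v^*),u-v^*\rangle\\&\qquad+\langle M(u^\infty-u^K),u-v^*\rangle+\langle M(u^0-u^K),\hat u-u\rangle.\end{aligned}$$

The four terms are at least $\eta R^2/2$, $0$, $-\eta R^2/4$, and $-2m^2C\eta R\omega$, respectively. By the choice of $\eta$, we obtain

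$$\eta R^2/8\le K\Gamma+5m^2CK\eta R\omega.$$

Therefore

$$\omega\ge R/\Lambda\qquad\text{or}\qquad\Gamma\ge R^2/(768m^2C^2K^2).\tag{6.3}$$

In either case, $2\Gamma+\omega^2\ge R^2/\Lambda^2$. If $\mathcal V^*=\{v^*\}$, then (2.1) and (2.3) give the assertion with $p=2$.

In general, $\omega<R/\Lambda$ implies $\Gamma\le m\omega(R+m\omega)\le2m\omega R$. So (6.3) always yields $\omega\ge R/\Lambda^2$. Applying (2.3) at the $G$-projection of $u$ onto $\mathcal V^*$ gives the assertion with $p=4$. ∎

### 6.2. Sharpness of the quadratic loss

**Theorem 6.2.** *For every sufficiently small $\epsilon>0$, there is a three-block convex quadratic problem with a unique saddle point and the following properties. ASALM with $\beta=1$ satisfies (6.1) with $r=\infty$, $C=O(1)$, and $N=O(1/\epsilon)$. For every $\beta>0$ and $\alpha\in(0,1]$, ADM-G is a linear iteration with spectral radius at least $1-O(\epsilon^2)$. All implied constants are absolute.*

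*Proof.* Let $x_1,x_3\in\mathbb R^2$, $\mathcal X_2=\{0\}\subset\mathbb R$, $b=0$, $\theta_2=\theta_3=0$, and $\theta_1=\frac\epsilon2x_1^TEx_1$, where

$$E=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\quad c=\binom21,\quad a=\binom10,\qquad A_1=\binom{I}{\epsilon c^T},\quad A_2=\binom a0,\quad A_3=\binom I0.$$

The only saddle point is zero. Write $\lambda/\beta=(\mu',\mu)\in\mathbb R^2\times\mathbb R$ and $\sigma=1/\beta$. Every sweep returns $\tilde x_2=0$ and $\tilde\mu'=0$. When $\mu'=0$, it satisfies

$$(I+\epsilon\sigma E+\epsilon^2cc^T)\tilde x_3=x_3+ax_2-\epsilon c\mu,\qquad\tilde\mu=\mu+\epsilon c^T\tilde x_3.\tag{6.4}$$

For $\beta=1$, the first sweep has bounded norm. After it, ASALM acts on $(x_3,\mu)$ as

$$I-\epsilon Y+O(\epsilon^2),\qquad Y=\begin{pmatrix}E&c\\-c^T&0\end{pmatrix}.$$

The polynomial $\det(\zeta I+Y)=\zeta^3+2\zeta^2+5\zeta+9$ has all its roots in the open left half-plane, since $2\cdot5>9$. In a Lyapunov norm for $-Y$, the iteration thus contracts by a factor $1-c_0\epsilon$ with an absolute $c_0>0$. This proves the first property.

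For ADM-G, we seek an eigenvector with $\mu'=0$ and

$$x_3=(1+\epsilon\zeta)X,\qquad x_2=\epsilon\zeta\,a^Tx_3,\qquad\mu=-c^Tx_3/\zeta.$$

Substitution in (6.4) and (1.3) gives $\tilde x_3=X$ and the eigenvalue $1-\alpha\epsilon\zeta/(1+\epsilon\zeta)$, provided that

$$\big[\zeta^2\operatorname{diag}(2+\epsilon\zeta,1)-\sigma\zeta E+cc^T\big]X=0.$$

The determinant of this matrix is

$$\zeta(2\zeta-3\sigma)\Big[\zeta^2+3+\epsilon\,\frac{\zeta^2(\zeta^2-\sigma\zeta+1)}{2\zeta-3\sigma}\Big].$$

On the disk $|\zeta-\mathrm i\sqrt3|\le1$, the fraction is bounded uniformly in $\sigma>0$. Rouché's theorem gives a root $\zeta=\mathrm i\sqrt3+O(\epsilon)$. The corresponding eigenvalue has real part $1+O(\epsilon^2)$. ∎

## 7. Conclusions

The convergence theorem for ADM-G cannot be supplemented by any rate, even on smooth problems of fixed dimension where ASALM always converges and almost always converges linearly. Every safe stationary splitting method shares this limitation. A uniform linear rate of ASALM does pass to ADM-G, and for a unique saddle point the worst loss is quadratic.

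Three questions remain open here. Our example has many solutions, and we do not know whether Theorem 3.1 can hold with a unique saddle point. Without uniqueness, we have located the best exponent in Theorem 6.1 only between two and four. Finally, apart from the rule (2.4), the lower bound does not cover methods whose coefficients change during the run.

## References

[1] Z. Benzaid and D. A. Lutz, *Asymptotic representation of solutions of perturbed systems of linear difference equations*, Stud. Appl. Math., 77 (1987), pp. 195–221.

[2] C. Chen, B. He, Y. Ye, and X. Yuan, *The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent*, Math. Program., 155 (2016), pp. 57–79.

[3] K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao, *ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound*, arXiv:2608.16610, 2026.

[4] D. Davis and W. Yin, *Convergence rate analysis of several splitting schemes*, in Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 2016, pp. 115–163.

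[5] W. Deng, M.-J. Lai, Z. Peng, and W. Yin, *Parallel multi-block ADMM with $o(1/k)$ convergence*, J. Sci. Comput., 71 (2017), pp. 712–736.

[6] D. Gabay and B. Mercier, *A dual algorithm for the solution of nonlinear variational problems via finite element approximation*, Comput. Math. Appl., 2 (1976), pp. 17–40.

[7] R. Glowinski and A. Marrocco, *Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires*, RAIRO Anal. Numér., 9 (1975), pp. 41–76.

[8] B. He, M. Tao, and X. Yuan, *Alternating direction method with Gaussian back substitution for separable convex programming*, SIAM J. Optim., 22 (2012), pp. 313–340.

[9] B. He, M. Tao, and X. Yuan, *Convergence rate analysis for the alternating direction method of multipliers with a substitution procedure for separable convex programming*, Math. Oper. Res., 42 (2017), pp. 662–691.

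[10] B. He and X. Yuan, *On construction of splitting contraction algorithms in a prediction-correction framework for separable convex optimization*, arXiv:2204.11522, 2022.

[11] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, *Gradient descent only converges to minimizers*, in Conference on Learning Theory, 2016, pp. 1246–1257.

[12] L. Lessard, B. Recht, and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., 26 (2016), pp. 57–95.

[13] A. Lewkowycz, Y. Bahri, E. Dyer, J. Sohl-Dickstein, and G. Gur-Ari, *The large learning rate phase of deep learning: the catapult mechanism*, arXiv:2003.02218, 2020.

[14] T. Lin, S. Ma, and S. Zhang, *On the global linear convergence of the ADMM with multiblock variables*, SIAM J. Optim., 25 (2015), pp. 1478–1497.

[15] E. K. Ryu, *Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting*, Math. Program., 182 (2020), pp. 233–273.

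[16] M. Shub, *Global Stability of Dynamical Systems*, Springer, New York, 1987.

[17] P. Xiao, Z. Xiao, and R. Sun, *Understanding limitation of two symmetrized orders by worst-case complexity*, arXiv:1910.04366, 2019.

[18] K. Xu and X. Wang, *AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block*, arXiv:2608.14396, 2026.
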